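# Spending Limits and the Approximability of Winner Determination in Double Auctions with Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the double auction with budget constraints (DABC) model of Özer (2019), a bidder pays for her purchases from her sales income and a spending limit. Winner determination is known to be inapproximable when all limits are zero, and polynomially solvable when they never bind. This study treats the range in between. Suppose that each bidder's limit is at least $\lambda$ times the highest price at which she may buy or sell. Unless $P=NP$, a polynomial time constant-factor approximation exists if and only if $\lambda>1$. For $\lambda<1$, it is strongly NP-complete even to decide whether positive utility is attainable. For $\lambda\ge2$, the best factor is $1+\Theta(1/\sqrt\lambda)$ unless $P=NP$, and a deterministic algorithm attains this order without exceeding any limit. If each good has a single price and the goods within each bid are equally priced, the best factor for $\lambda>1$ lies between $1+1/\lfloor\lambda\rfloor$ and $1+1/(\lambda-1)$, under the same assumption.

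**Keywords:** Double Auction; Budget Constraint; Winner Determination; Approximation Algorithm; Inapproximability.

## 1 Introduction

Participants in secondhand markets often sell some goods in order to afford others. The DABC model of Özer (2019) supports this by clearing all sales and purchases together. Each bidder declares how far her expenses may exceed her income, and she may list substitutable goods in one bid. The winner determination problem (WDP) asks for a feasible set of transactions of maximum total utility.

Özer proved, by a reduction from the subset sum problem, that the WDP is NP-hard and has no polynomial time approximation unless $P=NP$. All spending limits in that reduction are zero, and he suggested that the market maker could avoid such instances by imposing a minimum limit. He also showed that the WDP is a network flow problem when the limits never bind. These results leave open how large the minimum must be, and what can be guaranteed once it is imposed.

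This study addresses both questions. A market is called *$\lambda$-funded* if each bidder's limit is at least $\lambda$ times the highest price at which she may buy or sell. The results are summarized in Table 1.

**Table 1.** Best polynomial time approximation factor for $\lambda$-funded markets with $n$ goods, assuming $P\ne NP$.

| Funding level | Best factor |
|---|---|
| $\lambda<1$ | No factor is attainable |
| $\lambda=1$ | At most $n$, but not constant |
| $\lambda>1$ | Constant |
| $\lambda\downarrow1$ | Between $(\lambda-1)^{-1/2+o(1)}$ and $O(1/(\lambda-1))$ |
| $\lambda\ge2$ | $1+\Theta(1/\sqrt\lambda)$ |

Thus, inapproximability persists even if every bidder's limit is 99% of the highest price in the market. Limits of 101% of that price give a constant factor, whatever the size of the market and however much the bidders depend on their income.

Section 2 reviews related work, and Section 3 describes the model on an example. Section 4 gives the formulation, states the main theorem and proves its lower bounds. The algorithms are presented in Section 5, and Section 6 concludes the paper.

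## 2 A Brief Review of Related Work

The closest positive result is that of Luque et al. (2024) on barter exchanges in which all agents agree on the value of each item. Their randomized algorithm attains the optimal utility in expectation, while each agent may lose the value of one item. That guarantee relaxes the balance constraints, and the model has no purchase limits on sets of differently priced substitutes. Lemma 1 below is essentially their guarantee in deterministic form, and it is not claimed as new. Another relative is the bank clearing problem (Güntzer et al., 1998), for which Tiwari et al. (2022) give a parameterized algorithm. It is the special case of the WDP in which transactions interact only through the budgets and utility equals price.

The methods of Section 5 draw on several known ideas. Rounding along a list sorted by size is used by Shmoys and Tardos (1993), and rounding partial sums by network flows is used by Knuth (1995). Lemma 2 is a one-sided form of the argument of Beck and Fiala (1981); see Bérczi et al. (2026) for a version with a matroid constraint. Rounding one binary digit at a time follows Lovász et al. (1986).

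Cutting alternating paths and cycles into short pieces is used for matchings with side constraints by Arora et al. (2002) and Chekuri et al. (2011), who control the errors by concentration inequalities. In the present problem, a bidder's turnover may be arbitrarily large compared to her limit. The error must therefore be independent of both the turnover and the number of bidders, which is achieved in Proposition 5.

## 3 The DABC Model and Funding Levels

Each good has one owner, who declares an ask price $\alpha$. A bid lists some goods, offers a price $\beta\ge\alpha$ for each, and bounds how many of them may be purchased. A transaction has utility $\beta-\alpha$ and takes place at the price $\mathtt k\beta+(1-\mathtt k)\alpha$, where $\mathtt k\in[0,1]$ is fixed. Below, *price* always means this transaction price.

For instance, suppose that Bidder 1 owns a book priced at \$20, which Bidder 2 requests. Bidder 2 owns two games priced at \$24 and \$30, and Bidder 1 requests at most one of them. If both limits are \$5, the only nonempty feasible outcome exchanges the book for the cheaper game. The highest price involving each bidder is \$30, so this market is $1/6$-funded. With limits of \$60 it would be $2$-funded.

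The bid of Bidder 1 contains substitutes with different prices. It will be seen that such bids change the order of the best possible loss from $1/\lambda$ to $1/\sqrt\lambda$.

## 4 Formulation of the Problem

Let $d_1,\dots,d_m$ be the bidders, with spending limits $l_i\ge0$. Let $G$ be the set of $n$ goods and $B$ the set of bids. A bid $b$ has an integer purchase limit $u_b\ge1$. A *subbid* is a pair consisting of a bid and a good requested in it. The set of subbids is $E$, and $E_b$ and $E_g$ denote the subbids of bid $b$ and of good $g$. Subbid $e$ has price $p_e\ge0$ and utility $w_e\ge0$. All data are rational.

For $x\in\mathbb R^E$ and $S\subseteq E$, write $x(S)=\sum_{e\in S}x_e$. The net spending of $d_i$ is

$$N_i(x)=\sum_{e:\ d_i\text{ buys}}p_ex_e-\sum_{e:\ d_i\text{ sells}}p_ex_e .$$

In this notation, the integer program of Özer (2019) is

$$\begin{aligned}
\text{maximize}\quad & w(x)=\textstyle\sum_e w_ex_e && &(1)\\
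\text{subject to}\quad & x(E_b)\le u_b && (b\in B) &(2)\\
& x(E_g)\le1 && (g\in G) &(3)\\
& N_i(x)\le l_i && (1\le i\le m) &(4)\\
& x_e\in\{0,1\} && (e\in E). &(5)
\end{aligned}$$

Its optimum is denoted by OPT. Let $\pi_i$ be the highest price of a subbid in which $d_i$ is the buyer or the seller, with $\pi_i=0$ if there is none. An instance is called:

- *$\lambda$-funded* if $l_i\ge\lambda\pi_i$ for all $i$;
- *uniformly $\lambda$-funded* if all limits are equal and at least $\lambda\max_ep_e$;
- *flat* if the price is constant on each set $E_b$ and on each set $E_g$.

An algorithm has *factor* $r$ if it always returns a solution of (2)–(5) with utility at least $\mathrm{OPT}/r$. Let $\rho(\lambda)$ be the infimum of the constant factors of deterministic polynomial time algorithms on $\lambda$-funded instances. Let $\rho_{\rm flat}(\lambda)$ be the same quantity for flat $\lambda$-funded instances.

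### 4.1 Theorems on the Approximability of Winner Determination

**Theorem 1.** *Fix rational numbers $\mathtt k\in[0,1]$ and $\lambda\ge0$, and assume $P\ne NP$.*

*(i) If $\lambda<1$, deciding whether $\mathrm{OPT}>0$ is strongly NP-complete, even for flat, uniformly $\lambda$-funded instances. Hence no factor is attainable in polynomial time.*

*(ii) For $1$-funded instances, factor $n$ is attainable in polynomial time. No constant factor is attainable, even for flat ones.*

*(iii) There is an absolute constant $c_0>0$ such that, for $\lambda>1$,*
$$1+\frac{c_0}{\sqrt\lambda}\ \le\ \rho(\lambda)\ \le\ 1+\frac{14\sqrt\lambda+193}{\lambda-1}.$$
*The lower bound holds even for uniformly $\lambda$-funded instances.*

*(iv) For $\lambda>1$,*
$$1+\frac1{\lfloor\lambda\rfloor}\ \le\ \rho_{\rm flat}(\lambda)\ \le\ 1+\frac1{\lambda-1}.$$

*(v) As $\lambda\downarrow1$, $\ \rho(\lambda)\ge\rho_{\rm flat}(\lambda)\ge(\lambda-1)^{-1/2+o(1)}$.*

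The factor $n$ in (ii) is immediate. In a $1$-funded instance every single subbid is feasible, and a solution contains at most $n$ subbids, so the best single subbid suffices. The lower bounds are proven in Propositions 1–4 and the other upper bounds in Proposition 6. The upper bounds need no complexity assumption.

The following conventions are used in the reductions. Each good is given one price $p$ and one utility $w\le p$, shared by all its subbids. For any $\mathtt k$, these values are realized by the ask price $p-\mathtt kw$ and the bid price $p+(1-\mathtt k)w$. Unless stated otherwise, utilities are zero and each request is a separate bid with purchase limit one. An instance in which all requests are separate bids is then flat.

**Proposition 1.** *For every fixed $\lambda<1$, deciding whether a flat, uniformly $\lambda$-funded instance has $\mathrm{OPT}>0$ is strongly NP-complete.*

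*Proof.* Membership in NP is clear. Increasing $\lambda$ shrinks the class of instances, so assume $\lambda\ge1/2$.

In the strongly NP-complete 3-partition problem (Garey and Johnson, 1979), $3q$ items have integer sizes strictly between $T/4$ and $T/2$, with sum $qT$. The question is whether they fit into $q$ bins of capacity $T$. Put $K=\lceil2/(1-\lambda)\rceil$. For each bin, add $K-1$ items of size $T$ that are allowed only in that bin, and raise its capacity to $KT$. This does not change the answer. Let $s_1,\dots,s_h$ be the sizes of all the items, and put

$$c=\frac{1+\lambda}2,\qquad \varepsilon=\frac{1-\lambda}h .$$

The market has a bidder for each item, a bidder for each bin, a collector and an outside seller. All limits equal $\lambda$.

- Item bidder $j$ owns one good of price $c+\lambda s_j/(KT)$. It is requested by the bidders of the bins in which item $j$ is allowed.
- The collector owns $h$ goods of price $c+\varepsilon$. Item bidder $j$ requests the $j$th of them.
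- Each bin bidder owns $h$ goods of price $c$, all requested by the collector.
- The outside seller owns a *prize* of price 1 and utility 1, requested by the collector.

All prices lie in $[c,1]$, so the instance is uniformly $\lambda$-funded. Its optimum is positive exactly when the prize can be sold.

Suppose that a packing exists. Each bin bidder buys the goods of her items and sells equally many goods to the collector. Her net spending is $\lambda/(KT)$ times the load of the bin, which is at most $\lambda$. Each item bidder buys from the collector and has net spending at most $\varepsilon\le\lambda$. The collector buys the prize and has net spending $1+ch-(c+\varepsilon)h=\lambda$. This solution is feasible.

Conversely, suppose that the prize is sold. Let bin bidder $i$ buy $f_i$ goods and sell $f'_i$ goods, and let the collector sell $t\le h$ goods. Since $c>\lambda$, an item bidder can buy only if she sells, so $t\le\sum_if_i$. The net spending of bin bidder $i$ is at least $c(f_i-f'_i)$, so $f_i\le f'_i$. The budget of the collector now gives

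$$\lambda\ \ge\ 1-\varepsilon t+c\Big(\sum_if'_i-t\Big)\ \ge\ 1-\varepsilon h\ =\ \lambda .$$

Hence $t=h=\sum_if'_i$, and $f_i=f'_i$ for every $i$. The good of every item is therefore bought by a bin bidder, and her budget says that her load is at most $KT$. This is a packing.

After denominators are cleared, all numbers are polynomial in $q$ and $T$. □

For the boundary case $\lambda=1$, the following result is used (Trevisan, 2001; sharpened by Chan, 2016). Let $\mathrm{ind}(\Gamma)$ denote the independence number of a graph $\Gamma$.

> For every $\eta>0$ and every sufficiently large $\Delta$, given a graph $\Gamma$ of maximum degree at most $\Delta$ and an integer $s$, it is NP-hard to distinguish $\mathrm{ind}(\Gamma)\ge s$ from $\mathrm{ind}(\Gamma)\le s/\Delta^{1-\eta}$.

The reduction builds a market in levels. With a large independent set, each level lets a distinguished bidder afford one more good. Without one, she can never afford more than one good.

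**Proposition 2.** *Fix integers $r\ge2$ and $\Delta\ge3$, and a rational $\lambda$ with $1\le\lambda<1+1/(r\Delta)$. The problem of distinguishing $\mathrm{ind}(\Gamma)\ge s$ from $\mathrm{ind}(\Gamma)\le s/(2r)$ in graphs of maximum degree at most $\Delta$ reduces in polynomial time to distinguishing $\mathrm{OPT}=r$ from $\mathrm{OPT}\le1$ in flat $\lambda$-funded instances.*

*Proof.* Call the two cases *yes* and *no*. Let $\Gamma$ have $h\ge1$ vertices, and put $\varepsilon=1/(r\Delta)$. Since $\mathrm{ind}(\Gamma)\ge h/(\Delta+1)$, it may be assumed that

$$\frac s{2r}\ge\frac h{\Delta+1},\tag{6}$$

as otherwise the no case is impossible.

For $j=1,\dots,r$, a $\lambda$-funded market $F_j$ is constructed. It has a distinguished bidder, the *root*, who has limit $\lambda$, submits no bids and sells only at prices at most 1. The following two properties are maintained.

(Y) In the yes case, some feasible solution of $F_j$ gives the root an income of at least $j-1$.

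(N) In the no case, every feasible solution of $F_j$ gives the root an income of at most $1-\varepsilon$.

A *$p$-copy* of $F_j$ is a copy in which all prices and limits are multiplied by $p>0$. Suppose that its root is given bids for outside goods of price $p$, and that the copy has no other link to the outside. Her limit $\lambda p$ still meets the funding condition. In the yes case she can afford any $j$ of these goods, because $\lambda\ge1$. In the no case she can afford at most one, because $\lambda+1-\varepsilon<2$.

The market $F_1$ consists of the root alone. For $j<r$, the market $F_{j+1}$ is built as follows.

1. For each vertex $v$, create a vertex bidder with limit $\lambda$. Put $q_v=1-\varepsilon\deg(v)$, so that $1-1/r\le q_v\le1$.
2. For each vertex $v$, create a $q_v$-copy of $F_j$. Its root requests $j$ new goods of price $q_v$ owned by $v$.
3. For each edge $uv$, create an $\varepsilon$-copy of $F_j$. Its root requests $j$ new goods owned by $u$ and $j$ new goods owned by $v$, all of price $\varepsilon$.
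4. Put $Q=h+s/r$, and create a new root with limit $\lambda Q$. Each vertex bidder requests $j+1$ new goods of price 1 owned by this root.
5. Divide all prices and limits by $Q$.

The result is $\lambda$-funded, and its root has the required form. In the next two paragraphs, amounts are measured before Step 5.

For (Y), take an independent set $I$ of size $s$. Every root from Step 2 buys her $j$ goods. Every root from Step 3 whose edge has an endpoint in $I$ buys $j$ goods from that endpoint. A vertex bidder $v\in I$ earns $j(q_v+\varepsilon\deg(v))=j$, and she buys $j+1$ goods. Every other vertex bidder earns $jq_v\ge j-1$, and she buys $j$ goods. The new root earns $jh+s\ge jQ$, as required.

For (N), the root of each copy buys at most one good. A vertex bidder therefore earns at most 1 and buys at most two goods. Unless the roots of all her incident edges buy from her, she earns at most $1-\varepsilon$ and buys at most one. The vertex bidders who buy two goods thus form an independent set, and the new root earns at most $h+s/(2r)$. By (6),

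$$\frac{h+s/(2r)}{Q}=1-\frac{s/(2r)}{h+s/r}\le1-\frac1{\Delta+3}\le1-\varepsilon .$$

This completes the induction.

Finally, let the root of $F_r$ request $r$ goods of price 1 and utility 1 from a new seller with limit $\lambda$. Then $\mathrm{OPT}=r$ in the yes case and $\mathrm{OPT}\le1$ in the no case. Each level uses at most $(\Delta+1)h$ copies of the previous level, so the construction is polynomial for fixed $r$. □

With $r=\lfloor\Delta^{1-\eta}/2\rfloor$, the graph problem in Proposition 2 is NP-hard. Taking $\lambda=1$ and letting $\Delta$ grow proves the lower bound in Theorem 1(ii). For $\lambda$ slightly above 1, take $\Delta=\lfloor(\lambda-1)^{-1/2}\rfloor$. Then $r\Delta<1/(\lambda-1)$, so $\rho_{\rm flat}(\lambda)\ge r$. Since $\eta>0$ is arbitrary, Theorem 1(v) follows.

The next reduction uses substitutes to tie many small transactions together. It starts from the following result of Feige (1998).

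> There is a constant $\gamma>0$ with the following property. For formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

**Proposition 3.** *For every fixed $\lambda\ge1$, it is NP-hard to attain a factor below $1+\gamma/(120\sqrt\lambda)$ on uniformly $\lambda$-funded instances.*

*Proof.* Consider such a formula with $M$ clauses and $3M/5$ variables. Put $K=\max\{3,\lceil\sqrt\lambda\rceil\}\le3\sqrt\lambda$. All limits will be $2K^2$ and all prices will be 1 or 2, so the instance is uniformly $\lambda$-funded. One seller owns all the goods.

For each variable, create a *ring* of goods $g_1,\dots,g_{10K}$ of utility 1. The price of $g_j$ is 1 for odd $j$ and 2 for even $j$. Create also bids $b_1,\dots,b_{10K}$, where $b_j$ requests at most one of $g_j$ and $g_{j+1}$, with cyclic indices. There are exactly two ways to sell the whole ring:

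- In the *true* state, every $b_j$ receives $g_j$. Odd bids pay 1 and even bids pay 2.
- In the *false* state, every $b_j$ receives $g_{j+1}$. Odd bids pay 2 and even bids pay 1.

Create a bidder for each clause. For each positive literal of the clause she is given $K$ odd bids of the corresponding ring, and for each negative literal she is given $K$ even bids. There are enough bids, since each variable occurs five times. Each remaining bid belongs to a new bidder with no other bids. Each clause bidder also requests $2K^2-5K$ *filler* goods of price 1 and utility $1/K$, which nobody else requests. The total utility of all goods is

$$W=10K\cdot\frac{3M}5+(2K-5)M\le8KM .$$

If the three rings of a clause are completely sold and $f$ of its literals are false, its bidder pays $(3+f)K$ for ring goods. For $f\le2$ she can afford all her fillers. For $f=3$, at least $K$ of her fillers remain unsold, which loses at least one unit of utility. In particular, $\mathrm{OPT}=W$ if the formula is satisfiable.

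Now suppose that every assignment violates at least $\gamma M$ clauses, and take any feasible solution. Let $t$ rings be incompletely sold. Assign their variables arbitrarily, and assign the others according to the states of their rings. Let $t'$ be the number of violated clauses whose three rings are completely sold. Then $5t+t'\ge\gamma M$, and the unsold goods have utility at least $t+t'\ge\gamma M/5$.

The ratio between the two cases is therefore at least

$$\frac W{W-\gamma M/5}\ge1+\frac\gamma{40K}\ge1+\frac\gamma{120\sqrt\lambda}.\qquad\square$$

The last lower bound adapts the subset sum reduction of Özer (2019).

**Proposition 4.** *For every fixed $\lambda\ge1$, it is NP-hard to attain a factor below $1+1/\lfloor\lambda\rfloor$ on flat $\lambda$-funded instances.*

*Proof.* Take a subset sum instance with positive integers of sum $S$ and a positive target $T$. Add $\lceil\lambda\rceil$ numbers equal to $S+1$, and change the target to $T'=T+\lceil\lambda\rceil(S+1)$. A subset of sum $T'$ must contain all the new numbers, so the answer is unchanged. Every number is now at most $T'/\lambda$.

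Put $\tau=\lfloor\lambda\rfloor+1-\lambda\in(0,1]$. Bidder 1 has limit $\lambda$ and owns a good of price $\tau a/T'$ for each number $a$. Bidder 2 has limit $\tau$ and requests all these goods. Bidder 1 requests $\lfloor\lambda\rfloor+1$ goods of price 1 and utility 1 from a third bidder with limit $\lambda$. This instance is $\lambda$-funded.

Bidder 1 can buy all her requested goods exactly when she earns at least $\tau$. Bidder 2 can spend at most $\tau$. Hence $\mathrm{OPT}=\lfloor\lambda\rfloor+1$ if a subset of sum $T'$ exists, and $\mathrm{OPT}=\lfloor\lambda\rfloor$ otherwise. □

## 5 Solution Methods

Two methods are given, both starting from the linear relaxation of (1)–(5). The first applies to flat instances and uses a single network flow computation. The second applies to all instances. It first decides which bid may receive which good, allowing a bounded overdraft, and then uses the first method to remove the overdraft. Bidders with $\pi_i=0$ have $N_i\equiv0$, and their budget constraints are ignored.

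**Lemma 1.** *In a flat instance, let $x\in[0,1]^E$ be rational and satisfy (2) and (3). A binary vector $x'$ satisfying (2) and (3) can be found in polynomial time such that $w(x')\ge w(x)$ and $N_i(x')\le N_i(x)+\pi_i$ for all $i$.*

*Proof.* For bidder $d_i$, let $\tau_1<\dots<\tau_q=\pi_i$ be the positive prices of the subbids involving her, and put $\tau_0=0$. Let $f_{ij}(x)$ be the sum of $x_e$ over her purchases of price at least $\tau_j$, minus the same sum over her sales. Then

$$N_i(x)=\sum_{j=1}^q(\tau_j-\tau_{j-1})f_{ij}(x).\tag{7}$$

Construct a network with a node for each bid, each requested good and each pair $(i,j)$. All nodes $(i,0)$ are identified as a single hub. The arcs and their flows are:

- $(i,j-1)\to(i,j)$, with the possibly negative flow $f_{ij}(x)$;
- $(i,j)\to b$, with flow $x(E_b)$, for each bid $b$ of $d_i$ with price $\tau_j$;
- $b\to g$, with flow $x_e$, for each subbid $e=(b,g)$;
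- $g\to(i,j)$, with flow $x(E_g)$, for each good $g$ of $d_i$ with price $\tau_j$.

Flatness makes the prices of bids and goods well defined. Flow is conserved at every node other than the hub, and hence also at the hub.

Bound each arc by the floor and the ceiling of its flow. Give the arc of subbid $e$ the cost $-w_e$, and all other arcs the cost zero. An integral minimum cost circulation can be found in polynomial time (Ahuja et al., 1993). Let $x'$ be its restriction to the subbid arcs. Then $x'$ is binary and $w(x')\ge w(x)$.

Conservation at the bids and goods gives (2) and (3). Conservation at $(i,j),\dots,(i,q)$ shows that the arc $(i,j-1)\to(i,j)$ carries $f_{ij}(x')$. Thus $f_{ij}(x')\le f_{ij}(x)+1$, and (7) completes the proof. □

For general instances, the following selection lemma is needed. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

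**Lemma 2.** *Consider finitely many disjoint finite lists of options. Each option $o$ has a rational value $w_o$, a vector $a_o\in\mathbb Q^m$ and a rational weight $y_o\ge0$, and the weights in each list sum to 1. Suppose that the positive entries of each $a_o$ sum to at most $R>0$, and its negative entries sum to at least $-R$. Then a set $C$ containing exactly one option from each list can be found in polynomial time such that*

$$\sum_{o\in C}w_o\ge\sum_oy_ow_o,\qquad\sum_{o\in C}a_o\le\sum_oy_oa_o+2R\,\mathbf 1 .$$

*Proof.* The weights are changed in steps, and a weight equal to 0 or 1 is never changed. Let $F\ne\emptyset$ be the current set of options with fractional weight. Each list that meets $F$ does so in at least two options, so at most $|F|/2$ lists meet $F$.

Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Over all future steps, coordinate $i$ of $\sum_oy_oa_o$ can rise above its current value by at most

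$$\phi_i=\sum_{o\in F}\big(a_{oi}^+(1-y_o)+a_{oi}^-\,y_o\big).$$

Since $\sum_i\phi_i\le R|F|$, fewer than $|F|/2$ coordinates have $\phi_i>2R$. Preserving these coordinates and the sum of each list imposes fewer than $|F|$ homogeneous linear equations on a change of the weights in $F$. Take a nonzero solution, with its sign chosen so that $\sum_oy_ow_o$ does not decrease. Move in this direction until another weight reaches 0 or 1.

Each step fixes a weight, so the process ends with an integral choice. Coordinate $i$ is unchanged until $\phi_i\le2R$ holds for the first time, and it rises by at most $2R$ afterwards. The directions are computed from submatrices of a fixed rational matrix, so each step adds polynomially many bits to a common denominator of the weights. □

The next lemma nearly halves a multiset of subbids. It applies the same factor to the utility and to every net spending, up to an error that does not depend on the size of the multiset.

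**Lemma 3.** *Let $t\ge1$ and $L\ge2$ be integers, and put $\theta=(1-1/L)/2$. Let $z\in\mathbb Z_{\ge0}^E$ satisfy $z(E_b)\le2tu_b$ and $z(E_g)\le2t$ for all $b$ and $g$. In time polynomial in the input size and $z(E)$, a vector $z'\in\mathbb Z_{\ge0}^E$ can be found such that, for all $b$, $g$ and $i$,*

$$z'(E_b)\le tu_b,\qquad z'(E_g)\le t,\qquad w(z')\ge\theta\,w(z),\qquad N_i(z')\le\theta N_i(z)+(3L-1)\pi_i .$$

*Proof.* Make $z_e$ copies of each subbid $e$. Sets of copies are identified with their multiplicity vectors. For a set $S$ of copies, let $a(S)$ be the vector with entries $N_i(S)/\pi_i$. For a single copy, this vector has at most one positive and one negative entry, each of absolute value at most 1.

*Pairing.* At each bid, pair up its copies arbitrarily, leaving at most one unpaired. Do the same at each good. Let $H$ be the multigraph whose vertices are the copies and whose edges are these pairs. It is a union of two matchings, so its components are paths and even cycles, possibly of length two. An independent set of $H$ contains at most $\lceil z(E_b)/2\rceil\le tu_b$ copies at bid $b$, and likewise at most $t$ copies at each good.

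*Cutting.* Divide each component into blocks of $L$ consecutive copies, with at most one shorter block. Form a list for each block. For each copy in the block, the list has the option of deleting that copy, with weight $1/L$. The value and the vector of this option are the negatives of the utility and the vector of the copy. A short block also has the option of deleting nothing, with the remaining weight, value zero and vector zero.

Lemma 2 with $R=1$ leaves a set $Z$ of undeleted copies with

$$w(Z)\ge(1-1/L)\,w(z),\qquad a(Z)\le(1-1/L)\,a(z)+2\cdot\mathbf 1 .$$

Every full block loses a copy. A component of $H[Z]$ therefore consists of at most two proper parts of full blocks and at most one short block. It has at most $3L-3$ copies.

*Choosing sides.* Each component of $H[Z]$ is a path or an even cycle. It splits into two independent sets, possibly empty, each of size at most $(3L-2)/2$. Let these two sets be the options of a list, each with weight $1/2$ and with its own utility and vector. Lemma 2 with $R=(3L-2)/2$ selects one set from each component. Their union $S$ is independent in $H$, and

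$$w(S)\ge\tfrac12w(Z)\ge\theta\,w(z),\qquad a(S)\le\tfrac12a(Z)+(3L-2)\mathbf 1\le\theta\,a(z)+(3L-1)\mathbf 1 .$$

The multiplicity vector of $S$ is the required $z'$. □

Repeated halving gives a result that holds for all instances, including those with zero limits.

**Proposition 5.** *For every instance and every integer $L\ge2$, a binary vector $y$ satisfying (2) and (3) can be found in polynomial time such that*

$$w(y)\ge(1-1/L)\,\mathrm{OPT},\qquad N_i(y)\le l_i+48L\pi_i\quad\text{for all }i .$$

*Proof.* Let $x$ be an optimal solution of the linear relaxation, and let $J$ be the least positive integer with $2^J\ge|E|$. The system

$$\lfloor2^Jx_e\rfloor\le z_e\le\lceil2^Jx_e\rceil,\qquad z(E_b)\le2^Ju_b,\qquad z(E_g)\le2^J\tag{8}$$

is satisfied by $2^Jx$. Its matrix is totally unimodular, since the subbids are the edges of a bipartite graph on bids and goods. An integral solution $z^J$ with $w(z^J)\ge2^Jw(x)$ can thus be found in polynomial time. It satisfies

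$$2^{-J}N_i(z^J)\le N_i(x)+2^{-J}|E|\pi_i\le l_i+\pi_i .$$

For $j=J,\dots,1$, obtain $z^{j-1}$ from $z^j$ by Lemma 3, with $t=2^{j-1}$ and block length $L_j=j(j+1)L$. At most $2^J|E|\le2|E|^2$ copies are ever present, so this takes polynomial time. The vector $y=z^0$ is nonnegative and integral and satisfies (2) and (3). In particular, it is binary.

Put $x^j=2^{-j}z^j$. Lemma 3 gives

$$w(x^{j-1})\ge\Big(1-\frac1{L_j}\Big)w(x^j),\qquad N_i(x^{j-1})\le\Big(1-\frac1{L_j}\Big)N_i(x^j)+\frac{3L_j-1}{2^{j-1}}\,\pi_i .$$

Since $\sum_{j\ge1}1/L_j=1/L$, the first inequality yields $w(y)\ge(1-1/L)w(x)$.

In the second inequality, a nonnegative upper bound on $N_i(x^j)$ is also an upper bound on $(1-1/L_j)N_i(x^j)$. By induction,

$$N_i(y)\le l_i+\pi_i+\sum_{j=1}^J\frac{3L_j-1}{2^{j-1}}\,\pi_i\le l_i+3L\pi_i\sum_{j\ge1}\frac{j(j+1)}{2^{j-1}}=l_i+48L\pi_i .\qquad\square$$

The complete method is given in Algorithm 1.

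**Algorithm 1** SelectSubbidsAndRound

**Input:** A $\lambda$-funded instance with $\lambda>1$.
**Output:** A solution of (2)–(5).

1. Set $L\leftarrow1+\lceil\sqrt\lambda/7\rceil$ and $\sigma\leftarrow(\lambda-1)/(\lambda+48L)$.
2. Compute $y$ by Proposition 5.
3. Discard the subbids with $y_e=0$, and treat each remaining subbid as a separate bid.
4. Apply Lemma 1 to $\sigma y$ in this instance, and return the result.

**Proposition 6.** *Let $\lambda>1$. On flat $\lambda$-funded instances, factor $\lambda/(\lambda-1)$ is attainable in polynomial time. On all $\lambda$-funded instances, Algorithm 1 runs in polynomial time and has factor at most $1+(14\sqrt\lambda+193)/(\lambda-1)$.*

*Proof.* For a flat instance, apply Lemma 1 to $(1-1/\lambda)x$, where $x$ is an optimal solution of the linear relaxation. The utility is at least $(1-1/\lambda)\mathrm{OPT}$. The net spending of $d_i$ is at most $(1-1/\lambda)l_i+\pi_i\le l_i$.

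Now consider Algorithm 1. After Step 3, each bid and each good has at most one subbid. The instance is therefore flat, and no $\pi_i$ has increased. The output $x'$ satisfies $x'\le y$, so it satisfies the original constraints (2) and (3). Since $\pi_i\le l_i/\lambda$,

$$N_i(x')\le\sigma(l_i+48L\pi_i)+\pi_i\le\Big(\sigma\,\frac{\lambda+48L}\lambda+\frac1\lambda\Big)l_i=l_i .$$

Thus $x'$ is feasible, and its utility is at least $\sigma(1-1/L)\mathrm{OPT}$.

Put $t=L-1$, so that $t\ge1$ and $\sqrt\lambda/7\le t\le\sqrt\lambda/7+1$. The factor is at most

$$\frac L{L-1}\cdot\frac{\lambda+48L}{\lambda-1}=\frac{\lambda+\lambda/t+48(t+2+1/t)}{\lambda-1}\le\frac{\lambda+14\sqrt\lambda+192}{\lambda-1},$$

which is the stated bound. □

This completes the proof of Theorem 1.

## 6 Discussion and Conclusion

A minimum spending limit does restore approximability to the DABC model, provided that it is high enough. Unless $P=NP$, no fixed fraction below one of the highest price gives any guarantee, while every fixed multiple above one gives a constant factor.

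As the limits grow, the best worst-case loss decreases at the rate $1/\sqrt\lambda$ in general and $1/\lambda$ in flat markets. In Proposition 3 every good has a single price and no bidder both buys and sells. Differently priced substitutes alone are therefore enough to force the slower rate.

These are worst-case results, and the constants in Theorem 1(iii) have not been optimized. Two questions remain open. First, the exponent of $1/(\lambda-1)$ in the growth of $\rho(\lambda)$ near 1 is only shown to lie between $1/2$ and 1. Second, Propositions 2 and 4 use limits that differ among the bidders. For uniformly funded markets, parts (i) and (iii) of Theorem 1 still place the threshold at 1, but the single value $\lambda=1$ is not settled.

## References

Ahuja, R. K., Magnanti, T. L., and Orlin, J. B. (1993). *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall.

Arora, S., Frieze, A., and Kaplan, H. (2002). A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 92(1):1–36.

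Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8.

Bérczi, K., Liu, S., Reis, V., and Tarnawski, J. (2026). Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983.

Chan, S. O. (2016). Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 63(3):27.

Chekuri, C., Vondrák, J., and Zenklusen, R. (2011). Multi-budgeted matchings and matroid intersection via dependent rounding. In *Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms*, pages 1080–1097.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

Güntzer, M. M., Jungnickel, D., and Leclerc, M. (1998). Efficient algorithms for the clearing of interbank payments. *European Journal of Operational Research*, 106(1):212–219.

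Knuth, D. E. (1995). Two-way rounding. *SIAM Journal on Discrete Mathematics*, 8(2):281–290.

Lovász, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2):151–160.

Luque, J., Duppala, S., Dickerson, J., and Srinivasan, A. (2024). Barter exchange with shared item valuations. In *Proceedings of the ACM Web Conference 2024*.

Özer, A. H. (2019). A double auction based mathematical market model and heuristics for internet-based secondhand durable good markets. *Computers & Operations Research*, 111:116–129.

Shmoys, D. B. and Tardos, É. (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474.

Tiwari, S., Yeo, M., Avarikioti, Z., Salem, I., Pietrzak, K., and Schmid, S. (2022). Wiser: Increasing throughput in payment channel networks with transaction aggregation. arXiv:2205.11597.

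Trevisan, L. (2001). Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of the 33rd ACM Symposium on Theory of Computing*, pages 453–461.
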